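\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,algorithm,algpseudocode}
\floatname{algorithm}{Method}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\lb}{\underline}
\newcommand{\ub}{\overline}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title[Parabolic Relaxations of Minimum Size]{Parabolic Relaxations of Minimum Size:\\ An Exact Method and the Sharp Lipschitz Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A global parabolic (PARA) relaxation replaces a function $f$ on an interval $\D$ by finitely many parabolas that underestimate $f$ everywhere and whose maximum is within a tolerance $\eps$ of $f$. G\"o\ss{} proved that $\lceil 3L|\D|/\eps\rceil$ parabolas suffice if $f$ is $L$-Lipschitz.

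We determine the exact bound: $K$ parabolas suffice for all $L$-Lipschitz functions if and only if $L|\D|/\eps\le\frac12(\sqrt K+\sqrt{K+1})^2$. In particular, the constant $3$ can be replaced by $1/2$ and by no smaller number. The proof analyzes a greedy method that returns the minimum number of parabolas for every continuous function and every tolerance.

We also show that methods which assign one interval to each parabola cannot attain this bound. For twice continuously differentiable functions, we find the leading term of the minimum number as $\eps\to0$, both with and without this restriction. On a period of the sine, the two can differ by a factor of two.
\end{abstract}

\keywords{Mixed-Integer Nonlinear Programming, Relaxations, One-sided Approximation, Min--Max Theorems}
\subjclass[2010]{90C11, 90C26, 41A29, 41A44}

\maketitle

\section{Introduction}

Global solvers for mixed-integer nonlinear programming (MINLP) obtain their dual bounds from relaxations. For factorable problems, much of this task reduces to relaxing constraints $f(x)\le y$, where $f$ is a univariate function on a compact interval $\D$. Once a tolerance $\eps>0$ is fixed, one wants the relaxation to be as small as possible.

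For piecewise linear (PWL) models of univariate functions, the minimum number of pieces can be computed exactly, see~\cite{lina} and the references therein. In several variables, Duguet, Ngueveu, and Lamothe~\cite{duguet} derive lower bounds from sets of points no two of which can lie in a common piece.

Global parabolic (PARA) relaxations were proposed by G\"o\ss, Burlacu, and Martin~\cite{gbm} as an alternative without additional binary variables. Here, $f$ is replaced by the maximum of parabolas, each of which must underestimate $f$ on all of~$\D$. In~\cite{gbm}, they are obtained from a mixed-integer linear program, and their number is minimized only relative to that model. G\"o\ss~\cite{goess} constructs them one at a time from left to right, each for its own subinterval. The theorem underlying this construction states that $\lceil 3L|\D|/\eps\rceil$ parabolas suffice for an $L$-Lipschitz function. This is the best such bound that we know of.

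Related questions have been studied for smooth functions. Tight quadratic underestimators at a single point are constructed by Strahl et al.~\cite{strahl} and by Streeter and Dillon~\cite{streeter}. Gaubert, McEneaney, and Qu~\cite{gmq}, building on Gruber~\cite{gruber}, give the asymptotic error of a maximum of quadratics that share one prescribed Hessian. A common Hessian reduces the problem to the approximation of a convex function by affine ones. In PARA relaxations, every parabola has its own curvature and this reduction is not available.

In this article, we determine the minimum size of a PARA relaxation. We first give a method that attains it for every continuous function, and we show that it equals the maximum number of points no two of which can be served by the same parabola (Theorem~\ref{thm:opt}). An analysis of the method yields our main result (Theorem~\ref{thm:main}): $K$ parabolas suffice for all $L$-Lipschitz functions if and only if
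\[
\frac{L|\D|}{\eps}\le\frac12\bigl(\sqrt K+\sqrt{K+1}\bigr)^2 .
\]
Thus $\lceil L|\D|/(2\eps)\rceil$ parabolas are always enough, which improves the bound of~\cite{goess} by the best possible factor of six. To reach this bound, a parabola must be allowed to serve several separate parts of the domain. We quantify the gain from this freedom for Lipschitz functions (Proposition~\ref{prop:int}) and for every $C^2$ function (Theorem~\ref{thm:smooth}).

Theorem~\ref{thm:opt} has a close relative in computational geometry. Katz and Morgenstern~\cite{km} and Kaplan et al.~\cite{kkms} use chordal graphs to compute a minimum cover of finitely many points by disks contained in a simple polygon. Our method carries this idea over to parabolas and a continuum of points, and its optimality proof follows the pattern of Gavril's greedy argument for chordal graphs~\cite{gavril}. No result from these papers is needed in the proofs.

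Section~\ref{sec:prelim} fixes the notation and the problem. Section~\ref{sec:method} contains the method and the sharp bound, Section~\ref{sec:comp} compares them with interval-based methods, and Section~\ref{sec:concl} concludes. The two longer proofs are given in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\mathbb N=\{1,2,\dots\}$ and $[K]=\{1,\dots,K\}$. Throughout, $\D=[\lb x,\ub x]$ is an interval of length $|\D|>0$, the function $f:\D\to\mathbb R$ is continuous, and $\eps>0$. Interior and closure are denoted by $\inter$ and $\cl$, and divided differences by $f[x,t]$ and $f[u,x,v]$. A \emph{parabola} is a polynomial $p$ of degree at most two, and $a(p)$ is its quadratic coefficient.

\subsection{Mathematical Problem}
A parabola $p$ is \emph{valid} if $p\le f$ on $\D$. It \emph{covers} a point $x\in\D$ if $p(x)\ge f(x)-\eps$, and it \emph{touches} $f$ at $x$ if $p(x)=f(x)$. Let $N(f,\eps)$ be the minimum number of valid parabolas that together cover $\D$. This is the least $K$ for which there are parabolas with
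\[
f-\eps\le\max_{k\in[K]}p_k\le f\qquad\text{on }\D .
\]
The constraints $p_k(x)\le y$, $k\in[K]$, then form an $\eps$-relaxation of $f(x)\le y$.

Further, let $M(f,\eps)$ be the minimum number of intervals with union $\D$ such that each of them is covered by a single valid parabola. We call a method \emph{interval-based} if it produces such intervals and one parabola for each, as the method of~\cite{goess} does. Clearly, $N(f,\eps)\le M(f,\eps)$.

In these terms, \cite[Theorem~4]{goess} says the following. If $f$ is $L$-Lipschitz and $\D$ is divided into intervals of equal length $\Delta\le\eps/(3L)$, then each of them is covered by a valid parabola with quadratic coefficient $-4L/\Delta$. Consequently,
\begin{equation}\label{eq:old}
N(f,\eps)\le M(f,\eps)\le\lceil 3L|\D|/\eps\rceil .
\end{equation}

\subsection{Sign Patterns}
The following elementary fact will be used repeatedly.

\begin{lemma}\label{lem:sign}
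Let $u<x<v$, and let $d$ be a parabola with $d(u)\le0$, $d(x)\ge0$, and $d(v)\le0$. Then $d\le0$ outside $[u,v]$, and either $a(d)<0$ or $d\equiv0$.
\end{lemma}

\begin{proof}
Write $d=d(u)\ell_u+d(x)\ell_x+d(v)\ell_v$ in the Lagrange basis. For $\ell_u$ and $\ell_v$, the quadratic coefficient and the values outside $[u,v]$ are positive. For $\ell_x$, they are negative. Both claims follow.
\end{proof}

\section{Computing the Fewest Parabolas}\label{sec:method}

\subsection{Method}
Every interior point $x$ imposes an upper bound on the quadratic coefficient of a valid parabola that covers it. We process the domain in the order of these bounds, so that the most restrictive uncovered point is always served first. An inner step finds this point and its parabola. An outer loop then removes all points covered by the parabola, wherever they lie.

\subsubsection{Inner Step}
For $x,t,u,v\in\D$ with $u<v$ and $x\notin\{t,u,v\}$, define
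\[
s(x,t):=\frac{f(t)-f(x)+\eps}{t-x},\qquad
A(x;u,v):=\frac{s(x,v)-s(x,u)}{v-u}.
\]
The parabola through $(u,f(u))$, $(v,f(v))$, and $(x,f(x)-\eps)$ is
\begin{equation}\label{eq:q}
q_{x;u,v}(t)=f(x)-\eps+(t-x)\bigl(s(x,u)+A(x;u,v)(t-u)\bigr),
\end{equation}
and $A(x;u,v)$ is its quadratic coefficient. Bounds on this coefficient also drive the inner loop of~\cite{goess}, where the parabola is fixed at two points of the graph of $f-\eps$.

\begin{lemma}[Bounds on $a$]\label{lem:bounds}
Let $u<x<v$ be points of $\D$ and $q:=q_{x;u,v}$.
\begin{itemize}
\item[(a)] For all $y\in\D\setminus\{u,v\}$,
\[
f(y)-\eps-q(y)=\bigl(A(y;u,v)-A(x;u,v)\bigr)(y-u)(y-v).
\]
\item[(b)] If a valid parabola $p$ covers $x$, then $a(p)\le A(x;u,v)$, and $p\le q$ outside $[u,v]$.
\item[(c)] If $y\in\D\setminus[u,v]$ and $A(y;u,v)>A(x;u,v)$, then no valid parabola covers both $x$ and $y$.
\end{itemize}
\end{lemma}

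\begin{proof}
The parabola $q_{y;u,v}-q$ vanishes at $u$ and $v$ and has quadratic coefficient $A(y;u,v)-A(x;u,v)$. Evaluating it at $y$ gives~(a). Part~(b) is Lemma~\ref{lem:sign} for $d=p-q$. In~(c), a valid parabola $p$ that covers $x$ satisfies $p(y)\le q(y)<f(y)-\eps$ by~(b) and~(a).
\end{proof}

We say that two points are \emph{in conflict} if they can be labeled $x$ and $y$ such that the hypothesis of~(c) holds for some $u,v\in\D$ with $u<x<v$. A conflict can thus be verified from four values of $f$.

Given a compact set $C\subseteq\D$, the inner step solves
\begin{equation}\label{eq:inner}
\min\{A(x;u,v)\;:\;x\in C,\ \lb x\le u<x<v\le\ub x\}.
\end{equation}
Validity need not be imposed as a constraint, because it follows from optimality.

\begin{lemma}[Inner step]\label{lem:inner}
If $C\cap\inter(\D)\ne\emptyset$, then~\eqref{eq:inner} has a minimizer. For every minimizer, $q_{x;u,v}$ is valid.
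\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:A}
(v-u)A(x;u,v)=\frac{f(v)-f(x)+\eps}{v-x}+\frac{f(u)-f(x)+\eps}{x-u}.
\end{equation}
By uniform continuity, each fraction is bounded below and tends to $+\infty$ uniformly as its denominator tends to zero. Since $v-u\le|\D|$, the sublevel sets of~\eqref{eq:inner} are compact, and a minimizer exists.

Let $a$ be the minimum, attained at $(x,u,v)$, and put
\[
\ell(t):=s(x,u)+a(t-u)=s(x,v)-a(v-t).
\]
For $t>x$, the inequality $A(x;u,t)\ge a$ reads $s(x,t)\ge\ell(t)$. For $t<x$, the inequality $A(x;t,v)\ge a$ reads $s(x,t)\le\ell(t)$. In both cases, multiplication by $t-x$ and~\eqref{eq:q} give $f(t)\ge q_{x;u,v}(t)$. At $t=x$, this holds by definition.
\end{proof}

\subsubsection{Outer Loop}
We state the method for an arbitrary compact interval $X\subseteq\D$ that is to be covered. Validity always refers to $\D$, and the main case is $X=\D$.

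\begin{algorithm}[h]
\caption{Covering in the order of the quadratic coefficient}\label{alg}
\begin{algorithmic}[1]
\Require Continuous $f:\D\to\mathbb R$, tolerance $\eps>0$, interval $X\subseteq\D$ with $|X|>0$.
\Ensure A minimum number of valid parabolas that cover $X$.
\State Set $R_1\gets X$ and $k\gets1$.
\While{$R_k\ne\emptyset$}
\State Let $(x_k,u_k,v_k)$ be a minimizer of~\eqref{eq:inner} for $C=\cl(R_k)$.
\State Set $p_k\gets q_{x_k;u_k,v_k}$.
\State Set $R_{k+1}\gets\{y\in R_k:p_k(y)<f(y)-\eps\}$ and $k\gets k+1$.
\EndWhile
\State \Return $p_1,\dots,p_{k-1}$.
\end{algorithmic}
\end{algorithm}

Each $R_k$ is relatively open in $X$. If it is nonempty, it meets $\inter(\D)$, so $p_k$ is well defined and valid by Lemma~\ref{lem:inner}. We write
\[
a_k:=a(p_k),\qquad I_k:=(u_k,v_k).
\]

\begin{lemma}[Nesting]\label{lem:nest}
The following holds for all iterations of Method~\ref{alg}.
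\begin{itemize}
\item[(a)] The set $\cl(R_{k+1})$ is disjoint from $[u_k,v_k]$.
\item[(b)] If $k<l$, then $I_k\subsetneq I_l$ or $I_k\cap I_l=\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $y\in R_k\cap I_k$, then $A(y;u_k,v_k)\ge a_k$ by minimality, so $p_k$ covers $y$ by Lemma~\ref{lem:bounds}(a). Moreover, $p_k$ touches $f$ at $u_k$ and $v_k$ and therefore covers neighborhoods of these points. Hence $R_{k+1}$ avoids a neighborhood of $[u_k,v_k]$.

(b) The open interval $I_l$ contains $x_l\in\cl(R_l)$ and hence a point of $R_l$. This point is not covered by $p_k$, but by~(a) it is covered by $p_l$. Thus $d:=p_l-p_k\not\equiv0$. Also, $a(d)\ge0$, because $R_l\subseteq R_k$.

Suppose that an endpoint $w$ of $I_l$ lies in $I_k$. Both parabolas are valid, so $d(u_k)\le0$, $d(w)\ge0$, and $d(v_k)\le0$, contrary to Lemma~\ref{lem:sign}. Therefore $I_k$ is contained in $I_l$ or disjoint from it. Finally, $x_l\in I_l\setminus I_k$ by~(a).
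\end{proof}

\begin{theorem}[Optimality of Method~\ref{alg}]\label{thm:opt}
For every continuous $f$ and every $\eps>0$, Method~\ref{alg} terminates, and the following numbers are equal:
\begin{itemize}
\item[(i)] the number of parabolas it returns,
\item[(ii)] the minimum number of valid parabolas that cover $X$,
\item[(iii)] the maximum number of points of $X$ that are pairwise in conflict.
\end{itemize}
\end{theorem}

\begin{proof}
For each $x\in X$ and sufficiently large $c$, the parabola $t\mapsto f(x)-\eps/2-c(t-x)^2$ is valid and covers a neighborhood of $x$. By compactness, the number~(ii) is finite. By Lemma~\ref{lem:bounds}(c), it is at least the number~(iii).

Suppose that $R_K\ne\emptyset$. We construct points $y_k\in R_k$, $k\in[K]$, that are pairwise in conflict, starting with any $y_K\in R_K$. Assume that $y_{k+1},\dots,y_K$ have been chosen. They belong to $R_{k+1}$, so they are not covered by $p_k$, and they lie outside $[u_k,v_k]$ by Lemma~\ref{lem:nest}(a). Lemma~\ref{lem:bounds}(a) gives
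\[
A(y_l;u_k,v_k)>A(x_k;u_k,v_k)\qquad\text{for }l=k+1,\dots,K .
\]
Since $x_k\in\cl(R_k)$, these finitely many strict inequalities remain true when $x_k$ is replaced by a sufficiently close point $y_k\in R_k\cap I_k$. This point is in conflict with $y_{k+1},\dots,y_K$.

Hence the number of iterations is at most the number~(iii), and the method terminates. Its output covers $X$, so (i) $\le$ (iii) $\le$ (ii) $\le$ (i).
\end{proof}

\subsection{Number of Parabolas}
For $K\in\mathbb N$, put
\[
\Lambda_K:=\tfrac12\bigl(\sqrt K+\sqrt{K+1}\bigr)^2=K+\tfrac12+\sqrt{K(K+1)} .
\]
These numbers satisfy
\begin{equation}\label{eq:Lambda}
\Lambda_K+\frac1{4\Lambda_K}=2K+1\qquad\text{and}\qquad 2K+\tfrac12<\Lambda_K<2K+1 .
\end{equation}
We can now replace~\eqref{eq:old} by the exact bound.

\begin{theorem}[Sharp Lipschitz bound]\label{thm:main}
Let $L,\eps>0$ and $K\in\mathbb N$.
\begin{itemize}
\item[(a)] If $L|\D|/\eps\le\Lambda_K$, then $N(f,\eps)\le K$ for every $L$-Lipschitz function $f$ on $\D$. Method~\ref{alg} returns such parabolas, and they satisfy $a_k\ge-L^2/(4\eps)$.
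\item[(b)] If $L|\D|/\eps>\Lambda_K$, then $N(f,\eps)\ge K+1$ for some $L$-Lipschitz function $f$ on $\D$.
\end{itemize}
In particular, every $L$-Lipschitz function satisfies
\[
N(f,\eps)\le\left\lceil\frac{L|\D|}{2\eps}\right\rceil,
\]
and the smallest tolerance that $K$ parabolas achieve for all $L$-Lipschitz functions is exactly $2L|\D|(\sqrt{K+1}-\sqrt K)^2$.
\end{theorem}

We outline the argument here. The complete proof is in Appendix~\ref{app:main}.

\begin{proof}[Outline]
Scale to $L=\eps=1$. By Lemma~\ref{lem:nest}, the intervals $I_k$ form a forest under inclusion. The weight $(1+a_k)|I_k|$ of an interval turns out to exceed the total weight of its children by at least~$2$, which accounts for the constant $1/2$. The same is true for a one-parameter family of weights that also involve $f(v_k)-f(u_k)$. If a point is still uncovered after $K$ iterations, a suitable choice of the parameter eliminates all values of $f$ and leaves $|\D|>\Lambda_K$. For~(b), we use a sawtooth function with a slight tilt.
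\end{proof}

The bound extends to other moduli of continuity, such as H\"older conditions, by Korneichuk's device of intermediate approximation with Lipschitz functions~\cite{korneichuk}.

\begin{corollary}
Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, and suppose that $|f(x)-f(t)|\le\omega(|x-t|)$ on $\D$. If $\omega(|\D|/\Lambda_K)\le\eps$, then $N(f,\eps)\le K$.
\end{corollary}

\begin{proof}
Let $\rho:=|\D|/\Lambda_K$, let $L\ge0$ be a supergradient of $\omega$ at $\rho$, and put $\eta:=\omega(\rho)-L\rho$. Then $\omega(r)\le\eta+Lr$ for all $r\geq 0$. Hence $h(x):=\min_{t\in\D}(f(t)+L|t-x|)$ is $L$-Lipschitz and satisfies $f-\eta\le h\le f$. If $L=0$, then $h$ is a constant parabola that covers $\D$. Otherwise, apply Theorem~\ref{thm:main}(a) to $h$ with tolerance $L\rho$. The total error is at most $\eta+L\rho=\omega(\rho)$.
\end{proof}

\section{Comparison with Interval-Based Methods}\label{sec:comp}

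The upper envelope of $n$ continuous functions on an interval, any two of which agree at no more than two points, has at most $2n-1$ pieces~\cite{sa}. Therefore
\begin{equation}\label{eq:DS}
N(f,\eps)\le M(f,\eps)\le2N(f,\eps)-1 .
\end{equation}
We now examine when the first inequality is strict.

\subsection{Lipschitz Functions}
We determine the largest interval length that can replace $\eps/(3L)$ in~\cite[Theorem~4]{goess} when the quadratic coefficient is free. We also show that no choice of intervals achieves the constant $1/2$. Let
\[
\gamma:=\max_{0\le\theta\le1}\,2\theta(1-\theta)\left(1+\frac{1-\theta}{(1+\sqrt{2\theta})^2}\right)\approx0.5667 .
\]

\begin{proposition}[Limits of interval-based methods]\label{prop:int}
Let $L,\eps>0$.
\begin{itemize}
\item[(a)] If $f$ is $L$-Lipschitz, then every interval $X\subseteq\D$ with $|X|\le\eps/(\gamma L)$ is covered by a single valid parabola. Hence $M(f,\eps)\le\lceil\gamma L|\D|/\eps\rceil$.
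\item[(b)] If $\Delta>\eps/(\gamma L)$ and $|\D|\ge4\Delta$, then for some $L$-Lipschitz $f$ no valid parabola covers $[\lb x,\lb x+\Delta]$.
\item[(c)] There is an $L$-Lipschitz $f$ with $M(f,\eps)\ge0.528\,L|\D|/\eps-1$.
\end{itemize}
\end{proposition}

\begin{proof}
Consider points $y<u<x<v$ with consecutive gaps $r_1,r_2,r_3$ and total length $r$. Let $\sigma_1,\sigma_2,\sigma_3\in[-L,L]$ be the secant slopes of $f$ on the gaps. The inequality $A(y;u,v)>A(x;u,v)$ is equivalent to
\[
\eps\Bigl(\frac1{r_1}+\frac1{r_2}+\frac1{r_3}-\frac1r\Bigr)
<-\Bigl(1-\frac{r_1}r\Bigr)\sigma_1+\Bigl(1+\frac{r_2}r\Bigr)\sigma_2-\Bigl(1-\frac{r_3}r\Bigr)\sigma_3 .
\]
The right-hand side is largest for the slopes $(-L,L,-L)$, where it equals $2L(r+r_2)/r$. Thus a conflict of this form implies
\begin{equation}\label{eq:W}
\eps<L\,W(r_1,r_2,r_3),\qquad
W(r_1,r_2,r_3):=\frac{2r_1r_2r_3(r_1+2r_2+r_3)}{(r_1+r_2)(r_2+r_3)(r_1+r_3)},
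\end{equation}
and for the slopes $(-L,L,-L)$ the converse holds as well. The function $W$ is homogeneous of degree one, and
\[
W(\theta,1-\theta,\theta+z)=2\theta(1-\theta)\Bigl(1+\frac{(1-\theta)z}{(z+2\theta)(z+1)}\Bigr).
\]
For $0<\theta<1$, the maximum over $z>-\theta$ is attained at $z=\sqrt{2\theta}$. Hence $W\le\gamma(r_1+r_2)$, with equality for some gaps that satisfy $r_3<3(r_1+r_2)$.

(a) We may assume that $X$ is compact with $|X|>0$. If one parabola does not suffice, Theorem~\ref{thm:opt} provides two points $x,y\in X$ in conflict. Up to reflection, $y<u<x<v$, and~\eqref{eq:W} gives $\eps<\gamma L(x-y)\le\gamma L|X|$.

(b) Take $y=\lb x$, extremal gaps with $r_1+r_2=\Delta$, and a piecewise linear $f$ with slopes $(-L,L,-L)$ on these gaps. Then $\lb x$ and $\lb x+\Delta$ are in conflict.

(c) Let the graph of $f$ be a row of tents with slopes $\pm L$ whose half-widths alternate between $2h$ and $3h$, with the peak of a small tent at $\lb x$. Consider the first $\lfloor|\D|/(5h)\rfloor$ peaks. The large tents among them lie in $\D$. Since $W(2h,3h,3h)=2.64h$, consecutive peaks are in conflict if $2.64Lh>\eps$. An interval covered by one valid parabola then contains at most one of them. Now choose $h$ slightly larger than $\eps/(2.64L)$.
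\end{proof}

\subsection{Smooth Functions}
Let $f\in C^2(\D)$. For $x\in\D$, define
\begin{align*}
\kappa(x)&:=\min_{t\in\D}f[x,x,t],\qquad g(x):=\tfrac12f''(x)-\kappa(x)\ge0,\\
P_x(t)&:=f(x)+f'(x)(t-x)+\kappa(x)(t-x)^2 .
\end{align*}
Then $P_x$ is the largest valid parabola tangent to $f$ at $x$, compare~\cite{strahl,streeter}. The function $g$ measures how much curvature is given up for global validity.

We call $x\in\inter(\D)$ \emph{paired} if $P_x$ touches $f$ at exactly one further point $\phi(x)\in\D$, this point is interior, and $g$ is positive at both $x$ and $\phi(x)$. From each pair, we select the point with the larger value of $g$, and the right one in case of a tie:
\[
B:=\bigl\{x\text{ paired}: g(x)>g(\phi(x)),\ \text{or } g(x)=g(\phi(x))\text{ and }x>\phi(x)\bigr\}.
\]
To leading order, the points of $B$ are covered at no cost.

\begin{theorem}[Asymptotic number of parabolas]\label{thm:smooth}
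For every $f\in C^2(\D)$,
\[
\lim_{\eps\to0}\sqrt\eps\,M(f,\eps)=\frac12\int_\D\sqrt{g(x)}\,dx,
\qquad
\lim_{\eps\to0}\sqrt\eps\,N(f,\eps)=\frac12\int_{\D\setminus B}\sqrt{g(x)}\,dx .
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:smooth}.

\begin{proof}[Outline]
Near $x$, a valid parabola covers a length of at most about $2\sqrt{\eps/g(x)}$, and $P_x$ attains this. The pairing satisfies $\phi'(x)=-g(x)/g(\phi(x))$. As a consequence, the parabolas needed on the side with the smaller value of $g$ already cover the other side. Parabolas that touch $f$ three or more times form a countable set and do not affect the limit.
\end{proof}

\subsection{Examples}
If $f$ is three times differentiable and $f'''$ has no zero, then $f-P_x$ cannot have two double zeros, by Rolle's theorem. Hence $B=\emptyset$. For $\exp$ and $\ln$, an optimal interval-based method therefore loses nothing to leading order.

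Next, consider the sine on $[-\pi/2,3\pi/2]$, one of the test cases in~\cite{goess}. After a shift, this is $f=\cos$ on $[-\pi,\pi]$. The function $z\mapsto\cos\sqrt z$ is strictly convex on $[0,\pi^2]$, since its derivative $-\sin\sqrt z/(2\sqrt z)$ is strictly increasing. For $0<|x|<\pi$, its tangent at $z=x^2$ yields an even valid parabola that touches $f$ exactly at $\pm x$. This parabola is $P_x$, so
\[
g(x)=\frac12\Bigl(\frac{\sin x}x-\cos x\Bigr)>0,\qquad\phi(x)=-x,\qquad B=(0,\pi).
\]
Thus $M(f,\eps)/N(f,\eps)\to2$, the largest limit that~\eqref{eq:DS} permits. Numerical integration gives $\lim_{\eps\to0}\sqrt\eps\,N(f,\eps)\approx0.775$. For $\eps=10^{-3}$, the leading terms of $N$ and $M$ are about $24.5$ and $49.0$, while \cite[Table~2]{goess} reports $51$ parabolas.

\section{Conclusion}\label{sec:concl}

A PARA relaxation of minimum size is obtained by choosing the parabolas greedily in the order of their quadratic coefficients, and a set of pairwise conflicting points certifies its minimality. For $L$-Lipschitz functions, the worst-case size is the least $K\in\mathbb N$ with $\Lambda_K\ge L|\D|/\eps$. For smooth functions, its leading term is an explicit integral, which identifies the cases where interval-based methods use more parabolas than necessary.

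Our results concern the size of the relaxation. Method~\ref{alg} requires a global solution of the three-variable problem~\eqref{eq:inner} for each parabola, and we make no claim about its running time. It is therefore best suited to the precomputed look-up tables advocated in~\cite{gbm}. The proofs depend on the univariate Lemma~\ref{lem:sign}, and we leave the corresponding questions for paraboloids in several variables open.

\appendix
\section{Proofs of the Bounds on the Number of Parabolas}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Replacing $f$ by $t\mapsto f(\eps t/L)/\eps$, we may assume $L=\eps=1$. The new domain has the length $L|\D|/\eps$, and quadratic coefficients are multiplied by $L^2/\eps$ when we scale back. The last two assertions of the theorem follow from~(a), (b), and~\eqref{eq:Lambda}.

\begin{proof}[Proof of part (a)]
Run Method~\ref{alg} with $X=\D$.

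\smallskip\noindent\emph{Step 1: The quadratic coefficients.}
By~\eqref{eq:A} and the Lipschitz condition,
\begin{equation}\label{eq:ak}
a_k|I_k|\ge-2+\frac1{v_k-x_k}+\frac1{x_k-u_k}\ge-2+\frac4{|I_k|}.
\end{equation}
Hence $a_k\ge(2/|I_k|-\frac12)^2-\frac14\ge-\frac14$, as claimed.

Next, let $x\in\cl(R_{j+1})$ with $x<u_j$, and let $t\in\D$ with $t\ge v_j$. Put $\eta:=f(x)-1-p_j(x)\ge0$. Since $p_j$ is valid and touches $f$ at $u_j$,
\[
s(x,t)\ge p_j[x,t]-\frac\eta{t-x},\qquad s(x,u_j)=p_j[x,u_j]-\frac\eta{u_j-x}.
\]
Subtraction gives
\begin{equation}\label{eq:cross}
s(x,t)-s(x,u_j)\ge a_j(t-u_j).
\end{equation}
If $x\in R_{j+1}$, then $\eta>0$ and this inequality is strict.

\smallskip\noindent\emph{Step 2: A potential.}
Fix $\tau\in[-\frac12,\frac12]$ and define
\begin{align*}
\psi(t)&:=(1+\tau^2)t-2\tau f(t),\\
S(x,t)&:=s(x,t)+\psi(t)-\psi(x),\\
m_k&:=S(x_k,v_k)-S(x_k,u_k)=a_k|I_k|+\psi(v_k)-\psi(u_k).
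\end{align*}
All secant slopes of $\psi$ are at least $(1-|\tau|)^2\ge\frac14\ge-a_j$. In the situation of~\eqref{eq:cross}, we therefore obtain
\begin{equation}\label{eq:Scross}
S(x,t)-S(x,u_j)\ge m_j+a_j(t-v_j)+\psi(t)-\psi(v_j)\ge m_j,
\end{equation}
again with strict inequality if $x\in R_{j+1}$.

We also claim that
\begin{equation}\label{eq:base}
S(x,t)\ge1+2\tau\qquad\text{for all }x<t\text{ in }\D .
\end{equation}
With $r:=t-x$ and $\sigma:=f[x,t]\in[-1,1]$, the inequality of arithmetic and geometric means gives
\[
S(x,t)=\sigma+\frac1r+(1+\tau^2-2\tau\sigma)r\ge\sigma+2\sqrt{1+\tau^2-2\tau\sigma}.
\]
The last expression is concave in $\sigma$. It equals $1+2\tau$ at $\sigma=-1$ and $3-2\tau\ge1+2\tau$ at $\sigma=1$. This proves~\eqref{eq:base}.

\smallskip\noindent\emph{Step 3: Passing several intervals.}
Let $x\in\cl(R_k)$ and $t\in\D\setminus\{x\}$. Let $J\subseteq\{1,\dots,k-1\}$ be such that the intervals $I_j$, $j\in J$, are pairwise disjoint and lie between $x$ and $t$. We claim that
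\begin{align}
S(x,t)&\ge1+2\tau+\sum_{j\in J}m_j&&\text{if }t>x,\label{eq:right}\\
-S(x,t)&\ge1-2\tau+\sum_{j\in J}m_j&&\text{if }t<x,\label{eq:left}
\end{align}
with strict inequality if $x\in R_k$ and $J\ne\emptyset$.

Let $t>x$. For $J=\emptyset$, this is~\eqref{eq:base}. Otherwise, list the intervals from left to right as $I_{j_1},\dots,I_{j_b}$. Lemma~\ref{lem:nest}(a) gives $x<u_{j_1}$, so $S(x,u_{j_1})\ge1+2\tau$. By~\eqref{eq:Scross},
\[
S(x,u_{j_{i+1}})-S(x,u_{j_i})\ge m_{j_i}\quad(i<b),\qquad S(x,t)-S(x,u_{j_b})\ge m_{j_b}.
\]
Summation proves~\eqref{eq:right}, including the strict case. Reflecting the real line and replacing $\tau$ by $-\tau$ changes the sign of $S$ and preserves every $m_j$. This gives~\eqref{eq:left}.

\smallskip\noindent\emph{Step 4: Induction over the nested intervals.}
Let $n_k$ be the number of indices $j\le k$ with $I_j\subseteq I_k$. We show by induction on $k$ that
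\begin{equation}\label{eq:mk}
m_k\ge2n_k .
\end{equation}
Let $J$ index the maximal intervals among those $I_j$ with $j<k$ and $I_j\subseteq I_k$. This set may be empty. By Lemma~\ref{lem:nest}(b), these intervals are pairwise disjoint and $n_k=1+\sum_{j\in J}n_j$. By Lemma~\ref{lem:nest}(a), each of them lies in $(u_k,x_k)$ or in $(x_k,v_k)$. Adding~\eqref{eq:right} for $(x_k,v_k)$ and~\eqref{eq:left} for $(x_k,u_k)$ gives
\[
m_k\ge2+\sum_{j\in J}m_j\ge2+2\sum_{j\in J}n_j=2n_k .
\]
The run of the method does not depend on $\tau$, so~\eqref{eq:mk} holds for all $\tau\in[-\frac12,\frac12]$.

\smallskip\noindent\emph{Step 5: An uncovered point.}
Suppose that there is a point $y\in R_{K+1}$. We must show that $|\D|>\Lambda_K$. By Lemma~\ref{lem:nest}(a), each of $I_1,\dots,I_K$ lies on one side of $y$. Let $n$ of them lie to the right and $n'=K-n$ to the left.

Assume that $n\ge1$ and put $r:=\ub x-y$. For an interval $I_j$ to the right of $y$, \eqref{eq:ak} and~\eqref{eq:cross} give
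\[
-2+\frac4{|I_j|}\le s(y,v_j)-s(y,u_j)\le f[y,v_j]-f[y,u_j]\le2 .
\]
Thus $r\ge|I_j|\ge1$, and we may choose $\tau:=1/(2r)$. For this choice, the values of $f$ cancel in
\[
S(y,\ub x)=\Bigl(\frac1r-2\tau\Bigr)\bigl(f(\ub x)-f(y)\bigr)+\frac1r+(1+\tau^2)r=2\tau+r+\frac1{4r}.
\]
Now apply the strict form of~\eqref{eq:right} to the maximal intervals among those $I_j$, $j\in[K]$, that lie to the right of $y$. Their numbers $n_j$ add up to $n$, so~\eqref{eq:mk} yields $S(y,\ub x)>1+2\tau+2n$. Hence
\[
r+\frac1{4r}>2n+1 .
\]
The left-hand side is increasing for $r\ge1$, so $\ub x-y>\Lambda_n$ by~\eqref{eq:Lambda}. By reflection, $y-\lb x>\Lambda_{n'}$ if $n'\ge1$.

If $n=K$ or $n'=K$, we are done. Otherwise, \eqref{eq:Lambda} gives
\[
|\D|>\Lambda_n+\Lambda_{n'}>2K+1>\Lambda_K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\theta:=|\D|/\Lambda_K>1$ and
\[
\tau:=\frac{\sqrt{K+1}-\sqrt K}{\sqrt{K+1}+\sqrt K},
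\qquad\text{so that}\qquad
\frac{K+1}{1+\tau}+\frac K{1-\tau}=\Lambda_K .
\]
We can therefore choose points $\lb x=y_0<w_0<y_1<w_1<\dots<y_K<w_K=\ub x$ with
\[
w_i-y_i=\frac\theta{1+\tau},\qquad y_{i+1}-w_i=\frac\theta{1-\tau}.
\]
Let $f$ be the piecewise linear function with these breakpoints and the values $f(y_i)=\tau y_i+\theta$ and $f(w_i)=\tau w_i$. Its slopes are $\pm1$.

Suppose that a valid parabola $p$ covers $y_j$, and put $d(t):=p(t)-\tau t$. For $i<j$, we have $d(w_i)\le0$, $d(y_j)\ge\theta-1>0$, and $d(w_j)\le0$. Lemma~\ref{lem:sign} gives $d(y_i)\le0<\theta-1$, so $p$ does not cover $y_i$. Hence the points $y_0,\dots,y_K$ require $K+1$ parabolas.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

\begin{proof}
The function $f[x,x,t]=\int_0^1(1-\theta)f''(x+\theta(t-x))\,d\theta$ is continuous on $\D^2$. Hence $\kappa$ and $g$ are continuous, and
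\begin{equation}\label{eq:taylor}
0\le f(t)-P_x(t)=\bigl(f[x,x,t]-\kappa(x)\bigr)(t-x)^2=\bigl(g(x)+o(1)\bigr)(t-x)^2
\end{equation}
uniformly as $|t-x|\to0$. We will use the following fact.
\begin{itemize}
\item[($*$)] If a valid parabola $p$ touches $f$ at $x\in\inter(\D)$ and at some $y\ne x$, then $p=P_x$.
\end{itemize}
Indeed, $p$ is tangent to $f$ at $x$, and $a(p)\le f[x,x,t]$ for all $t\in\D$, with equality at $t=y$.

\smallskip\noindent\emph{Step 1: Paired points.}
Let $G$ be the set of paired points. By~($*$), $\phi$ is an involution of $G$, and $P_{\phi(x)}=P_x$. We show that $G$ is open and that $\phi$ is continuously differentiable with
\begin{equation}\label{eq:phi}
\phi'(x)=-g(x)/g(\phi(x)).
\end{equation}
For $x\ne y$, put $F(x,y):=f'(x)+f'(y)-2f[x,y]$. This $C^1$ function vanishes whenever some parabola is tangent to $f$ at both $x$ and $y$. For $x\in G$ and $y=\phi(x)$,
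\[
\partial_xF=f''(x)-2f[x,x,y]=2g(x),\qquad\partial_yF=2g(y)>0 .
\]
Moreover, $y$ is the only minimizer of $f[x,x,\cdot]$. For $z$ close to $x$, all minimizers of $f[z,z,\cdot]$ are therefore close to $y$. They are interior points at which $P_z$ touches $f$, and hence zeros of $F(z,\cdot)$. By the implicit function theorem, $F(z,\cdot)$ has only one zero near $y$, and it is a $C^1$ function of $z$. Since $g$ is continuous, $z$ is paired. Implicit differentiation gives~\eqref{eq:phi}. In particular, $B$ is a Borel set.

\smallskip\noindent\emph{Step 2: Three touching points.}
If a valid parabola $p$ touches $f$ at $t_1<t_2<t_3$, assign to it a pair of rational numbers from $(t_1,t_2)\times(t_2,t_3)$. Suppose that $\tilde p$, with touching points $\tilde t_1<\tilde t_2<\tilde t_3$, receives the same pair. By symmetry, assume $a(\tilde p)\ge a(p)$. Then $t_1<\tilde t_2<t_3$, and Lemma~\ref{lem:sign}, applied to $\tilde p-p$ at these three points, gives $\tilde p=p$. So there are only countably many such parabolas.

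Let $H:=\{x\in\inter(\D):g(x)>0\}$. By~\eqref{eq:taylor}, each $x\in H$ is an isolated zero of $f-P_x$. Hence the set $Z$ of all $x\in H$ for which $P_x$ touches $f$ at three or more points is countable. Put $T:=H\setminus(B\cup Z)$. No valid parabola touches $f$ at two points of $T$: by~($*$), these points would be paired with each other, and one of them would lie in $B$.

\smallskip\noindent\emph{Step 3: Lower bounds.}
For the bound on $M$, fix a compact set $C\subseteq H$, and let $E$ range over the intersections of $C$ with intervals that are covered by one valid parabola. For the bound on $N$, fix a compact set $C\subseteq T$, and let $E$ range over the sets $\{x\in C:p\text{ covers }x\}$ with $p$ valid. We claim that in both cases
\begin{equation}\label{eq:E}
\limsup_{\eps\to0}\ \sup_E\ \frac1{\sqrt\eps}\int_E\sqrt g\le2 .
\end{equation}
Since $C$ is a union of $M(f,\eps)$, respectively $N(f,\eps)$, such sets, both lower bounds then follow by inner regularity of the measure $\sqrt g\,dx$.

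To prove~\eqref{eq:E}, take $\eps_n\to0$, nonempty sets $E_n$ as above with parabolas $p_n$, and points $x_n\in E_n$. It suffices to treat a subsequence along which $x_n\to x\in C$. For fixed $u<x<v$ and large $n$, Lemma~\ref{lem:bounds}(b) gives
\[
a(p_n)\le f[u,x_n,v]+\frac{\eps_n}{(x_n-u)(v-x_n)}\longrightarrow f[u,x,v].
\]
A minimizer of $f[x,x,\cdot]$ differs from $x$, because $g(x)>0$. Take it as one of $u$ and $v$, and let the other tend to $x$. This shows $\limsup_na(p_n)\le\kappa(x)$.

Fix $0<\delta<g(x)$. There is then a compact interval $V\subseteq\D$ with $x\in\inter(V)$ on which $(f-p_n)''\ge2(g(x)-\delta)$ for all large $n$. If $p_n$ covers $y,z\in V$, strong convexity gives
\[
0\le(f-p_n)\Bigl(\frac{y+z}2\Bigr)\le\eps_n-\frac{g(x)-\delta}4(y-z)^2,
\]
that is,
\begin{equation}\label{eq:diam}
|y-z|\le2\sqrt{\eps_n/(g(x)-\delta)} .
\end{equation}

We next show that $E_n\subseteq V$ for large $n$. In the case of $M$, \eqref{eq:diam} prevents a covered interval through $x_n$ from reaching the boundary of $V$. In the case of $N$, suppose otherwise. Along a subsequence, there are points $y_n\in E_n$ with $y_n\to y\in C\setminus\{x\}$. Then $p_n(x_n)\to f(x)$ and $p_n(y_n)\to f(y)$. The coefficients $a(p_n)$ are bounded above, and validity at $(x_n+y_n)/2$ bounds them below. A further subsequence of $(p_n)$ thus converges to a valid parabola that touches $f$ at $x,y\in T$, contrary to Step~2.

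By~\eqref{eq:diam} and the continuity of $g$,
\[
\limsup_n\frac1{\sqrt{\eps_n}}\int_{E_n}\sqrt g\le2\sqrt{\frac{g(x)}{g(x)-\delta}} .
\]
Letting $\delta\to0$ proves~\eqref{eq:E}.

\smallskip\noindent\emph{Step 4: Upper bounds.}
Let $X\subseteq\D$ be a compact interval, and let $\rho$ be continuous on $X$ with $\rho>\sqrt g$. Divide $X$ into $\lceil\int_X\rho/(2\sqrt\eps)\rceil$ intervals, on each of which the integral of $\rho$ is at most $2\sqrt\eps$. If $t$ lies in such an interval with midpoint $x$, then
\[
|t-x|\le(1+o(1))\sqrt\eps/\rho(x)
\]
uniformly as $\eps\to0$. By~\eqref{eq:taylor}, $P_x$ covers this interval when $\eps$ is small. Taking $X=\D$ and $\rho=\sqrt g+\delta$ with $\delta\to0$ proves the upper bound on $M$.

On $G$, define
\[
g^*(x):=g(\phi(x))\,\phi'(x)^2=g(x)^2/g(\phi(x)).
\]
Suppose in addition that $X\subseteq G$ and $\rho>\sqrt{g^*}$. For $t$ and $x$ as above, $P_x=P_{\phi(x)}$ and~\eqref{eq:taylor} give
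\[
f(\phi(t))-P_x(\phi(t))=\bigl(g^*(x)+o(1)\bigr)(t-x)^2\le\eps
\]
for small $\eps$. The same parabolas therefore cover $\phi(X)$ as well.

Let $U$ be a finite union of disjoint compact intervals in the open set $G_+:=\{x\in G:x<\phi(x)\}$. Then $\phi(U)$ is a finite union of intervals disjoint from $U$, and $\int_{\phi(U)}\sqrt g=\int_U\sqrt{g^*}$. We cover $U$ and $\phi(U)$ jointly, and the finitely many remaining intervals separately. This gives
\begin{align*}
\limsup_{\eps\to0}2\sqrt\eps\,N(f,\eps)
&\le\int_{\D\setminus(U\cup\phi(U))}\sqrt g+\int_U\max\{\sqrt g,\sqrt{g^*}\}\\
&=\int_\D\sqrt g-\int_U\min\{\sqrt g,\sqrt{g^*}\}.
\end{align*}
By exhaustion, we may replace $U$ by $G_+$ in the last expression. On $G_+\cap B$, we have $g>g\circ\phi$, so the minimum is $\sqrt g$. On $G_+\setminus B$, it is $\sqrt{g^*}$, and $\phi$ maps this set onto $B\setminus G_+$. Hence
\[
\int_{G_+}\min\{\sqrt g,\sqrt{g^*}\}=\int_{B\cap G_+}\sqrt g+\int_{B\setminus G_+}\sqrt g=\int_B\sqrt g,
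\]
which proves the upper bound on $N$.
\end{proof}

\end{document}
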